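# Transformers Learn Non-Linear Functions Bayes-Optimally In Context with $\log\log n$ Layers, and No Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chen and Sra showed that an attention-only Transformer whose activation equals the label kernel runs functional gradient descent, and so reaches the Bayes predictor at infinite depth. We determine what their sparse-value architecture can do at finite depth. The prompt holds $n$ noiseless samples of a Gaussian process of smoothness $\nu$ on the $p$-dimensional sphere. With one head of exponential attention, $\Theta(\log\log n)$ layers are necessary and sufficient to come within a factor $1+\varepsilon$ of the Bayes loss. Functional gradient descent in the matching Matérn kernel needs $n^{\Omega(1)}$ layers. For $\nu<2$ the minimal depth is $(1+o(1))\log\log n/\log(1+p/2\nu)$, and we find the exponent of the globally optimal loss at every fixed depth. The lower bounds allow arbitrary query and key matrices, subject to a quasi-polynomial cap on attention weights. Finally, for $1<\nu\le2$ and depth below $p$, softmax attention polynomially outperforms functional gradient descent in every kernel.

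## 1 Introduction

One explanation of in-context learning is that the forward pass of a Transformer runs an optimization algorithm (von Oswald et al., 2023; Ahn et al., 2023). Cheng, Chen and Sra (2023), henceforth CCS, extended this explanation to non-linear problems. An attention layer whose activation is a kernel takes a gradient step in that kernel's function space. If the labels are a Gaussian process with the same kernel, these steps converge to the Bayes predictor.

This makes matching the activation to the data optimal at infinite depth. CCS caution that other activations may be better at finite depth, and they conjecture that softmax is more iteration efficient. They also leave the global optimum of the in-context loss open. We address two questions.

> **(Q1)** *How many layers does Bayes-optimal in-context learning of a non-linear function require?*
>
> **(Q2)** *What is the best loss at a given depth, and does gradient descent in one function space attain it?*

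The answers depend on the scale of the query-key product. For exponential attention, changing this scale changes the function space in which a layer descends. We show that a network should change it at every layer, and that doing so reduces the depth from polynomial to doubly logarithmic.

### 1.1 Main Contributions

Write $\alpha=2\nu/p$ and $\theta=2\nu/(2\nu+p)$. The Bayes loss has order $n^{-\alpha}$.

1. In Theorem 1, we reach **$1+\varepsilon$ times the Bayes loss with $O(\log\log n)$ layers**, for every smoothness. Each layer has one head and two scalar parameters. In Proposition 2, we show that the matching activation needs polynomial depth.
2. In Theorem 2, we prove a **lower bound over all query and key matrices**. For $\nu<2$ it is tight in the leading constant of the depth.
3. In Corollary 3, we show for $\nu\le2$ that the **global optimum at depth $L$ is $n^{-\alpha(1-\theta^L)+o(1)}$**. We also determine the query-key scales of every near-minimizer.
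4. In Theorem 4, we show that **softmax beats every entrywise activation** when $1<\nu\le2$ and $L<p$. This proves the iteration-efficiency half of the CCS conjecture for these labels, which include their two-layer ReLU networks.

| Result | Attention | Conclusion |
|---|---|---|
| Thm. 1 | exponential | $(1+\varepsilon)\times$ Bayes loss at depth $O(\log\log n)$ |
| Prop. 2 | matching Matérn kernel | depth $n^{\Omega(1)}$ is necessary |
| Thm. 2, Cor. 3 | exponential | optimal depth, loss exponent and scales |
| Thm. 4 | softmax vs. any entrywise activation | polynomial separation at equal depth |

### 1.2 Related Work

Yan et al. (2026) and Kang, Lee and Cheng (2026) implement preconditioned Richardson iteration for kernel regression by attention. Tandon et al. (2026) relate softmax to heat-kernel descent, and prove Bayes optimality at infinite depth for a density-normalized prior. These constructions iterate one kernel. Young (2026) gives condition-number lower bounds on depth for worst-case contexts. Ching et al. (2026) obtain minimax rates for noisy regression with logarithmically many parameters, using feed-forward layers. We compare with the noiseless Bayes loss itself, including its constant, and prove a matching depth bound.

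Coarse-to-fine residual correction is classical. Our annealing stage is a Laplacian pyramid (Rabin and Coifman, 2012), or multilevel quasi-interpolation (Hubbert and Levesley, 2016; Sun, Lv and Sun, 2025). The recursion behind the exponent $\alpha(1-\theta^L)$, and its $\log\log n$ steps, are due to Wasilkowski and Woźniakowski (2007); see also Krieg (2019). Their algorithms use fresh samples at each step and exact spectral projections, and they aim at the optimal rate. An attention layer must reuse the prompt and has only its activation. That low frequencies matter little to asymptotically optimal kriging is a theme of Stein (1999). The dual certificate in Appendix D is in the spirit of low-degree estimation bounds (Schramm and Wein, 2022).

## 2 Setup: Gaussian process prompts and sparse-value Transformers

**Input data.** Let $d\ge2$ and $p=d-1$, and let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. The covariates $x_1,\dots,x_n$ and the query $x$ are independent with law $\mu$. The labels are $y_i=f(x_i)$, where $f$ is an independent centered Gaussian process with a rotation-invariant kernel $K$. As an operator on $L^2(\mu)$, $K$ multiplies spherical harmonics of degree $k$ by $\lambda_k$. Fix $\nu>0$ and put $s=\nu+p/2$.

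**Assumption 1.** $\lambda_k\lesssim(1+k)^{-2s}$ for all $k$, and $\lambda_k\gtrsim(1+k)^{-2s}$ for even $k$.

**Assumption 2.** $\lambda_k>0$ for all $k$, and $k^{2s}\lambda_k\to c_\infty\in(0,\infty)$.

Assumption 1 is in force throughout. The stronger Assumption 2 is used only to obtain the exact Bayes constant. We fix $d$ and $K$ and take $n$ large. Implicit constants do not depend on $n$, and depend on the depth only when it is declared fixed.

**Architecture.** We use the model of CCS, Theorem 1. The tokens are $(x_i,y_i)$ and $(x,0)$, and the query is masked as a key. Layer $\ell$ has value matrix $\operatorname{diag}(0,\dots,0,r_\ell)$, and its attention weights $h_\ell$ depend only on covariates. The forward pass is equivalent to

$$e_0=f,\qquad e_\ell=e_{\ell-1}+r_\ell\sum_{i=1}^n e_{\ell-1}(x_i)\,h_\ell(x_i,\cdot).\tag{2.1}$$

Indeed, by induction the label coordinate of token $i$ is $e_\ell(x_i)$, and that of the query is $e_\ell(x)-f(x)$. The prediction is minus the latter.

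**The in-context loss.** At depth $L$ the loss is $\mathcal R=\mathbb E\,e_L(x)^2$. The Bayes loss $\mathcal R^*$ is the mean squared error of the posterior mean. Weights may depend on $n$ and $K$, but not on the prompt.

### 2.1 Examples of Attention Modules and Labels

**Example 1 (Exponential attention).** Here $h_\ell(u,x)=\exp(u^\top W_\ell x)$, where $W_\ell\in\mathbb R^{d\times d}$ is the query-key product. We call the network *admissible* if $|r_\ell|e^{\|W_\ell\|}\le n^{\log n}$ for all $\ell$. This caps the entries $r_\ell h_\ell$ and leaves $W_\ell$ itself unrestricted.

**Example 2 (Softmax attention).** Here $h_\ell(u,x)=\exp(u^\top W_\ell x)/\sum_i\exp(x_i^\top W_\ell x)$.

**Example 3 (Entrywise attention).** Here each $h_\ell(u,x)$ is an arbitrary bounded measurable function of two points, possibly depending on $n$. This covers linear, ReLU and exponential attention with any number of heads. It also covers functional gradient descent in any sequence of bounded kernels.

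**Example 4 (Labels).** The Matérn kernel $\lambda_k=(1+k(k+p-1))^{-s}$ satisfies both assumptions. The covariance of the random two-layer ReLU networks in CCS, Example 8, satisfies Assumption 1 with $\nu=3/2$ (Bach, 2017). Since (2.1) is linear in $f$, the loss $\mathcal R$ depends only on the covariance. Our loss exponents therefore apply to those networks.

## 3 Transformers *can* reach the Bayes loss with $\log\log n$ layers.

For $0<\rho\le1$ let $G_\rho(u,x)=Z_\rho^{-1}e^{-|u-x|^2/2\rho^2}$, where $Z_\rho\asymp\rho^p$ makes the $\mu$-integral equal to one. Define

$$\widehat G_\rho g=\frac1n\sum_{i=1}^n g(x_i)\,G_\rho(x_i,\cdot).$$

For any scalar $w$, the map $I-w\widehat G_\rho$ is an exponential attention layer with $W=\rho^{-2}I$. We call $\rho$ its *bandwidth*.

### 3.1 Annealing the bandwidth attains the Bayes rate.

Let $m=\lfloor\nu/2\rfloor+1$.

**Proposition 1.** *Fix $\nu'>\nu$ and put $\theta'=2\nu'/(2\nu'+p)$. For $j=1,\dots,J$ in turn, apply $m$ layers $I-\widehat G_\rho$ with $n\rho^p=n^{(\theta')^j}$. There is a constant $M_*$ such that, whenever $n^{(\theta')^J}\ge M_*$,*

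$$\mathcal R\lesssim n^{-\alpha(1-(\theta')^J)}.$$

*Only the upper bound in Assumption 1 is needed.*

The proof is in Appendix B. Taking $J$ maximal gives $\mathcal R^*\lesssim n^{-\alpha}$.

The schedule has a simple interpretation. A layer of bandwidth $\rho$ leaves an unresolved error $\rho^{2\nu}$. It also adds sampling noise, equal to the previous error divided by $n\rho^p$. Balancing the two raises $n\rho^p$ to the power $\theta$ at each level.

### 3.2 A bounded number of further layers attains the Bayes constant.

**Theorem 1.** *Let Assumption 2 hold and let $\varepsilon>0$. For all large $n$ there is an exponential-attention Transformer with $W_\ell=\beta_\ell I$ and $|r_\ell|e^{\beta_\ell}=O_\varepsilon(1)$ such that*

$$\mathcal R\le(1+\varepsilon)\mathcal R^*\qquad\text{and}\qquad L\le(m+\varepsilon)\,\frac{\log\log n}{\log(1/\theta)}.$$

The proof is in Appendix B. After annealing, the remaining error lies at scales comparable to the spacing $n^{-1/p}$ of the covariates. At those scales $K$ is close to a positive mixture of Gaussian kernels. Cycling through their bandwidths simulates gradient flow in the mixture, and a number of layers independent of $n$ suffices. Thus sequential layers compose kernels, a possibility raised by CCS.

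### 3.3 Matching the activation to the kernel needs polynomial depth.

**Proposition 2.** *Let $K$ be the Matérn kernel, and let $h_\ell=K$ in every layer, with arbitrary $r_\ell$. If $L^{4s+2}\le c\sqrt n$, then $\mathcal R\gtrsim L^{-4s-2}$. In particular, $\mathcal R=O(\mathcal R^*)$ requires $L=n^{\Omega(1)}$.*

*Proof.* In the notation of Appendix A, put $S=S_{K^{1/2}}$. Then $\mathcal R=\|K^{1/2}\pi(S)\|_2^2$, where $\pi(z)=\prod_\ell(1+nr_\ell z)$.

Let $k_0=\lceil CL^2\rceil$, $b=\lambda_{k_0}$ and $\zeta=b/(20L^2)\asymp L^{-4s-2}$. For large $C$, consecutive eigenvalues $\lambda_k\le b$ differ by at most $\zeta$. Also $\|S-K\|_2^2\le(\operatorname{tr}K)^2/n$, so $\|S-K\|\le\zeta$ with probability at least $1/2$.

On this event, every point of $[0,b]$ is within $5\zeta$ of an eigenvalue of $S$ in $[2\zeta,b]$. Markov's polynomial inequality gives $|\pi'|\le(2L^2/b)\max_{[0,b]}|\pi|$ on $[0,b]$. As $\pi(0)=1$, one such eigenvalue $z$ has $|\pi(z)|\ge1/2$. Its unit eigenvector $v$ satisfies $\langle v,Kv\rangle\ge\zeta$. Hence $\mathcal R\ge\zeta/8$. ∎

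## 4 Optimization Landscape Results

### 4.1 Theorem 2: No query and key matrices improve on annealing.

**Theorem 2.** *Every admissible exponential-attention Transformer with $1\le L\le\log n$ layers satisfies*

$$\mathcal R\ \ge\ e^{-CL(L+\log\log n)}\;n^{-\alpha(1-\theta^L)}.$$

**Corollary 3.** *The following hold among admissible exponential-attention Transformers.*

**(a) Optimal depth.** *Under Assumption 2, for each $\varepsilon>0$ the least depth with $\mathcal R\le(1+\varepsilon)\mathcal R^*$ is $\Theta(\log\log n)$. If $\nu<2$, it equals*

$$(1+o(1))\,\frac{\log\log n}{\log(1+p/2\nu)}.$$

**(b) Global optimum.** *For $\nu\le2$ and fixed $L$,*

$$\inf\mathcal R=n^{-\alpha(1-\theta^L)+o(1)}.$$

*In any sequence of networks attaining this exponent, the $\ell$-th smallest of the norms $\|W_1\|,\dots,\|W_L\|$ is $n^{2(1-\theta^\ell)/p+o(1)}$.*

**(c) One function space is not enough.** *If $L$ is fixed and all $\|W_\ell\|$ are equal, then $\mathcal R\ge n^{-\alpha L/(\alpha+L)-o(1)}$. For $L\ge2$ and $\nu\le2$ this is polynomially worse than the optimum.*

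The proofs are in Appendix C. The scalar query-key family in which CCS locate their stationary points is therefore globally optimal in the exponent when $\nu\le2$. Within that family, gradient descent in a single kernel is suboptimal, even with tuned bandwidth and step sizes.

### 4.2 Theorem 4: Softmax is more iteration efficient than descent in any kernel.

For $\nu>1$ put $\vartheta=(2\nu-2)/(2\nu-2+p)$, so that $\vartheta<\theta$.

**Theorem 4.** *Let $1<\nu\le2$ and fix $L\ge1$.*

**(a)** *Softmax attention with $r_\ell=-1$ and $W_\ell=n^{2(1-\vartheta^\ell)/p}I$ has $\mathcal R\le n^{-\alpha(1-\vartheta^L)+o(1)}$.*

**(b)** *If $L\le d-2$, every Transformer with entrywise attention has $\mathcal R\gtrsim n^{-\alpha(1-\theta\vartheta^{L-1})}$.*

The proof is in Appendix D. Softmax reproduces constants exactly, so its sampling noise depends only on the local variation of the residual. By Theorem 2, its advantage over admissible exponential attention persists at every fixed depth.

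For illustration, take two-layer ReLU labels with $d=5$ and $L=3$, the default dimension and depth in the CCS experiments. Writing the loss as $n^{-\gamma+o(1)}$, we obtain:

| Network | $\gamma$ |
|---|---|
| exponential attention, one kernel | $\le0.6$ |
| exponential attention, global optimum | $=0.6909\ldots$ |
| any entrywise attention | $\le0.7371\ldots$ |
| annealed softmax | $\ge0.744$ |

## 5 Summary and Future Directions

In the sparse-value model, exponential attention needs and attains doubly logarithmic depth for Bayes-optimal prediction. Its bandwidth schedule matters far more than whether its activation matches the label kernel. Several questions remain.

- **Softmax.** We have no lower bound matching Theorem 4(a), and we do not address the statistical half of the CCS conjecture.
- **Smoother labels.** For $\nu\ge2$ our depth bounds differ by the factor $m$. Analytic label kernels, such as the exponential kernel that prompted the conjecture, fall outside our lower bounds.
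- **Richer architectures.** The lower bounds do not cover layers that move the covariates, or feed-forward blocks.
- **Training.** We describe optimal weights as $n\to\infty$. We do not show that gradient training finds them.

# Appendix

## A Reformulating the In-Context Loss

**Norms.** A *multiplier* is an operator on $L^2(\mu)$ that acts by a scalar on the harmonics of each degree $k$. These spaces have dimension $\asymp(1+k)^{p-1}$. We write $\|A\|$ for the operator norm. For a random operator $A$, put

$$\|A\|_q=(\mathbb E\operatorname{tr}|A|^q)^{1/q},\qquad [A]_{q,\rho}=\rho^{p/q}\|A\|_q.$$

Both satisfy Hölder's inequality, with no independence required. We use the noncommutative Rosenthal inequality (Junge and Xu, 2008) in the following weak form. For independent, centered, self-adjoint $X_i$ and $t\ge2$,

$$\Big\|\sum X_i\Big\|_t\le Ct^2\Big(\Big\|\Big(\sum\mathbb EX_i^2\Big)^{1/2}\Big\|_t+\Big(\sum\|X_i\|_t^t\Big)^{1/t}\Big).\tag{A.1}$$

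**Layers.** Let $\Lambda\ge0$ be a Hilbert–Schmidt multiplier. Then $(\Lambda\xi)(u)=\langle v_u,\xi\rangle$ for vectors $v_u$ with $\|v_u\|^2=\operatorname{tr}\Lambda^2$. The operator $S_\Lambda=\frac1n\sum_i v_{x_i}\otimes v_{x_i}$ has mean $\Lambda^2$. If $\Lambda>0$, then $G_\rho(u,\cdot)=G_\rho\Lambda^{-1}v_u$, so

$$(I-w\widehat G_\rho)\Lambda=\Lambda\,(I-wG_\rho\Lambda^{-2}S_\Lambda).\tag{A.2}$$

**Losses.** Write $e_L=Tf$. Representing $f$ as $K^{1/2}$ applied to white noise gives

$$\mathcal R=\|TK^{1/2}\|_2^2,\qquad \mathcal R^*=\|K^{1/2}\Pi\|_2^2\gtrsim n^{-\alpha},\tag{A.3}$$

where $\Pi$ projects onto $\ker S_{K^{1/2}}$. For the last inequality, $I-\Pi$ has rank at most $n$, so $\mathcal R^*$ is at least the sum of all but the $n$ largest eigenvalues of $K$. Since $\mathcal R^*$ is the minimal loss among predictors linear in the labels, it is monotone in $K$.

**Gaussian multipliers.** The eigenvalues $g_k(\rho)\in[0,1]$ of $G_\rho$ satisfy, for every $b$,

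$$1-g_k(\rho)\lesssim(k\rho)^2,\qquad g_k(\rho)\le C_b(1+k\rho)^{-b},\qquad \lim_{\rho\to0}\sup_k|g_k(\rho)-e^{-k^2\rho^2/2}|=0.\tag{A.4}$$

Indeed, $g_k=\mathbb EP_k(\cos\Theta)$, where $P_k$ is the normalized Gegenbauer polynomial and $\Theta$ is the angle under $G_\rho$. The first bound follows from $1-P_k(\cos t)\le k^2t^2/2$. The second follows from $\|\Delta^jG_\rho(u,\cdot)\|_{L^1}\lesssim\rho^{-2j}$. The third follows from the first two and the Mehler–Heine limit, since $\Theta/\rho$ converges in law to the norm of a standard Gaussian in $\mathbb R^p$.

**Bumps.** An *even $\delta$-bump at $z$* is an even function supported within $O(\delta)$ of $\pm z$, whose derivatives of order $j$ are $O(\delta^{-j})$. Let $\mathcal H$ be the RKHS of $K$. For even $\delta$-bumps $b_a$ with disjoint supports,

$$\Big\|\sum_a c_ab_a\Big\|_{\mathcal H}^2\lesssim\delta^{-2\nu}\sum_ac_a^2.\tag{A.5}$$

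To see this, note that the Sobolev norm of integer order $j$ is $O(\delta^{p/2-j}|c|)$. Interpolate to order $s$ and use Assumption 1 on the even harmonics. We will also use that $\mathbb E\,\Phi(f)^2=\|\Phi\|_{\mathcal H^*}^2$ for any finite linear combination $\Phi$ of point evaluations.

## B Theorem 1: Doubly logarithmic depth suffices.

### B.1 Key Lemma

Let $\Lambda_\rho$ be the multiplier $(\rho^{-1}+k)^{-s}$.

**Lemma 1.** *Fix an integer $m\ge1$, exponents $2<q_0<\bar q<\infty$, and $\nu'$, with*

$$(s-2m)_+<p/\bar q,\qquad \nu'>s-p/\bar q.$$

*Put $\theta'=2\nu'/(2\nu'+p)$. There are constants $C$ and $M_*>1$ with the following property. Suppose $\rho_0\le\dots\le\rho_J\le1$, and the numbers $M_j=n\rho_j^p$ satisfy $M_j=M_{j+1}^{\theta'}$ and $M_0\ge M_*$. Let*

$$T=(I-\widehat G_{\rho_0})^m\cdots(I-\widehat G_{\rho_{J-1}})^m.$$

*Then for every multiplier $0\le D\le\Lambda_{\rho_J}$,*

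$$TD=D\mathbf 1_{k>1/\rho_0}+\Lambda_{\rho_0}A,\qquad [A]_{q,\rho_0}\le C\quad(2\le q\le q_0).$$

*In particular, $[TD]_{q,\rho_0}\lesssim\rho_0^s$ for these $q$.*

*Proof.* Define

$$\frac1{q_j}=\frac1{\bar q}+2^{-j}\Big(\frac1{q_0}-\frac1{\bar q}\Big),\qquad \frac1{t_j}=\frac1{q_j}-\frac1{q_{j+1}},$$

so that $t_j\asymp2^j$. Let $T_j$ be the product of the factors with index at least $j$. Write $T_jD=D\mathbf 1_{k>1/\rho_j}+\Lambda_{\rho_j}A_j$ and $a_j=\sup_{2\le q\le q_j}[A_j]_{q,\rho_j}$. Counting harmonics gives $a_J\lesssim1$.

Fix $j<J$. Put $\rho=\rho_j$, $\Lambda=\Lambda_\rho$, $G=G_\rho$ and $\omega=\rho_{j+1}/\rho=M_j^{1/(2\nu')}$. All brackets below are taken at scale $\rho$.

*Sampling noise.* By (A.2), $(I-\widehat G_\rho)\Lambda=\Lambda(I-G-E)$ with $E=G\Lambda^{-2}(S_\Lambda-\Lambda^2)$. We have $\|G\Lambda^{-2}\|\lesssim\rho^{-2s}$, $\operatorname{tr}\Lambda^2\lesssim\rho^{2s-p}$ and $[\Lambda]_t\lesssim\rho^s$. The centered summands $X_i$ of $S_\Lambda$ satisfy

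$$\sum_i\mathbb EX_i^2\preceq\frac{\operatorname{tr}\Lambda^2}{n}\Lambda^2,\qquad \|X_i\|_t\le\frac{2\operatorname{tr}\Lambda^2}{n}.$$

So (A.1) gives $[E]_t\lesssim t^2M_j^{-1/2}$ for $t\ge2$. Expanding the power and using Hölder's inequality,

$$(I-G-E)^m=(I-G)^m+E',\qquad [E']_t\lesssim t^{2m}\omega^{-\nu'}.$$

*One level.* Write $T_{j+1}D=\Lambda(U+V+\Omega A_{j+1})$, where

$$U=D\Lambda^{-1}\mathbf 1_{k>1/\rho},\qquad V=D\Lambda^{-1}\mathbf 1_{1/\rho_{j+1}<k\le1/\rho},\qquad \Omega=\Lambda_{\rho_{j+1}}\Lambda^{-1}.$$

Then

$$A_j=((I-G)^m-I+E')U+(I-G)^mV+(I-G)^m\Omega A_{j+1}+E'(V+\Omega A_{j+1}).$$

We bound the four terms for $2\le q\le q_j$.

1. The first is $O(1)$, because $\|U\|\le2^s$ and $[G]_q+[E']_q\lesssim1$.
2. Since $V_k\lesssim(k\rho)^{-s}$, the $q$-th power of the second is at most $C\rho^p\sum_{1\le k\le1/\rho}k^{p-1}(k\rho)^{q(2m-s)}$. This is $O(1)$ because $\bar q(s-2m)_+<p$.
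3. By (A.4), $\|(I-G)^m\Omega\|\lesssim\omega^{(s-2m)_+}$. Also $[A_{j+1}]_q\le\omega^{-p/\bar q}a_{j+1}$.
4. Define $q'$ by $1/q=1/t_j+1/q'$, so that $q'\le q_{j+1}$. We have $[V]_{q'}\lesssim\omega^{s-p/q'}$ and $\|\Omega\|\le\omega^s$. The fourth term is therefore at most $Ct_j^{2m}\omega^{s-p/\bar q-\nu'}(1+a_{j+1})$.

The hypotheses make the net powers of $\omega$ in items 3 and 4 negative. Hence, for some $c>0$,

$$a_j\le C+C\,4^{mj}M_0^{-c(\theta')^{-j}}(1+a_{j+1}).$$

For large $M_*$, the coefficient of $1+a_{j+1}$ is at most $1/2$ for every $j$. Thus $a_0\lesssim1$. ∎

### B.2 Proof of Proposition 1

Since $2m>\nu$ and $\nu'>\nu$, Lemma 1 applies with $\bar q$ close to $2$. Take $\rho_J=1$ and $D=cK^{1/2}$. By (A.3), $\mathcal R\lesssim\rho_0^{2s-p}=\rho_0^{2\nu}$, which is the claim. ∎

### B.3 Proof of Theorem 1

Put $\rho_*=n^{-1/p}$ and $[\,\cdot\,]_w=[\,\cdot\,]_{w,\rho_*}$. Take $\varepsilon<1$. Choose parameters as in B.2, with $\nu'$ close to $\nu$. Write $q=q_0$, and define $q^*$ by $1/q+1/q^*=1/2$.

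We will choose constants $\gamma\in[1/2,1)$, $R\ge1$ and $\bar M\ge\max(e,M_*)$. In this proof, $C$ and $\lesssim$ are independent of these three, while $C'$ may depend on them.

**Step 1: Annealing.** Let $T_1$ be the network of Proposition 1, with $J$ maximal subject to $M_0=n^{(\theta')^J}\ge\bar M$. Then $M_0<\bar M^{1/\theta'}$ and $J\le\log\log n/\log(1/\theta')$. Let $\rho$ be its last bandwidth and put $\sigma=R\rho$. Thus $1\le\sigma/\rho_*\le C'$.

**Step 2: A Gaussian mixture.** Put $t_b=\sigma\gamma^b$ and

$$K^\circ=\sum_{b\ge0}w_bG_{t_b},\qquad w_b=\frac{c_\infty\log(1/\gamma)}{\int_0^\infty u^{2s-1}e^{-u^2/2}\,du}\;t_b^{2s},\qquad \Lambda=(K^\circ)^{1/2}.$$

The first two bounds in (A.4) give $\Lambda\asymp\Lambda_\sigma$. If $\gamma$ is close to $1$ and $R$ is large, then for large $n$,

$$K^\circ\preceq(1+\varepsilon)K,\qquad K\mathbf 1_{k>1/\rho}\preceq(1+\varepsilon)K^\circ.\tag{B.1}$$

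To prove this, consider $k^{2s}\sum_bw_bg_k(t_b)$. By (A.4), replacing $g_k(t_b)$ by $e^{-k^2t_b^2/2}$ changes it by $o(1)$, uniformly in $k$. The result is a Riemann sum for $c_\infty$ in the variable $\log(kt_b)$, with the terms $kt_b>k\sigma$ omitted. The omitted part is small when $k>1/\rho$, because then $k\sigma>R$. This gives the second inequality, and the first for all $k$ above a fixed threshold. Below that threshold, the eigenvalues of $K^\circ$ are $O(\sigma^{2s})=o(1)$, while $\lambda_k>0$.

Lemma 1, (B.1) and $\Lambda_\rho\le\Lambda_\sigma$ now give

$$T_1K^{1/2}=\Lambda(U+A),\qquad \|U\|^2\le1+\varepsilon,\qquad [A]_q\le C\bar M^{-1/q}.\tag{B.2}$$

**Step 3: The sample spectrum.** Put $S=\rho_*^{-2s}S_\Lambda$, and let $\Pi$ project onto $\ker S$. The non-zero eigenvalues of $S$ are those of

$$\Gamma=\sum_bc_b\Gamma_b,\qquad \Gamma_b=\big(e^{-|x_i-x_j|^2/2t_b^2}\big)_{i,j\le n},\qquad c_b\asymp\log(1/\gamma)\,(t_b/\rho_*)^{2\nu}.$$

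The matrix $\Gamma$ has non-negative entries, so it is dominated by the diagonal matrix of its row sums. Given $x_i$, the $i$-th row sum is a bounded constant plus $n-1$ independent variables in $[0,C']$, each of mean at most $C'/n$. Hence $\sup_n n^{-1}\mathbb E\operatorname{tr}e^{u\Gamma}<\infty$ for every $u$. It follows that $[S]_{wj}^j\le C'_u(w/u)^jj!$, and so

$$\sum_{j\ge1}\frac{\tau^j}{j!}\,\sup_n\,[S]_{wj}^j<\infty\qquad\text{for all }\tau>0,\ w\ge1.\tag{B.3}$$

Next, $\mathbb E\|\Gamma_b-I\|_F^2\lesssim n^2t_b^p\le C'n\gamma^{bp}$, and $\Gamma\succeq c_b\Gamma_b$. So in expectation at most $C'n\gamma^{bp}$ eigenvalues of $\Gamma$ lie below $c_b/2$. Taking $b$ large and then $\tau$ large gives

$$\lim_{\tau\to\infty}\sup_n\,[e^{-\tau S}(I-\Pi)]_q=0.\tag{B.4}$$

**Step 4: Stability of the flow.** We claim that, for $\bar M$ large and $\tau\ge C'$,

$$[\Lambda e^{-\tau S}]_{q^*}\le C\rho_*^s.\tag{B.5}$$

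Apply Lemma 1 again, for the analysis only, with parameters $m\ge s/2$, $q_0=q^*$, $\bar q=q^*+1$ and $\nu'=s$. Take top bandwidth $\sigma$, $D=c\Lambda$, and as many levels as the lemma allows. This yields a product $\widetilde T$ of at most $C'$ layers, with bandwidths in $[\rho_*,\sigma]$, such that $[\widetilde T\Lambda]_{q^*}\le C\rho_*^s$.

By (A.2), $\widetilde T\Lambda=\Lambda\prod(I-F_tS)$ with $F_t=\rho_*^{2s}G_t\Lambda^{-2}$. By (A.4), $\|F_t\|$ and all $[F_t]_w$ are bounded. Expanding the product and using (B.3), we get $\widetilde T\Lambda=\Lambda-\Lambda YS$ with $[Y]_{q^*}\le C'$. Therefore

$$\Lambda e^{-\tau S}=\widetilde T\Lambda e^{-\tau S}+\Lambda YSe^{-\tau S}.$$

Now (B.5) follows from $\|e^{-\tau S}\|\le1$, $\|Se^{-\tau S}\|\le1/\tau$ and $\|\Lambda\|\le C'\rho_*^s$.

**Step 5: Implementing the flow.** The multipliers $H_b=w_bG_{t_b}\Lambda^{-2}$ are non-negative and sum to $I$. By (A.2), there is a network $T_2$ of $Nb_0$ layers with $T_2\Lambda=\Lambda Q$, where

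$$Q=\Big(\prod_{b<b_0}\big(I-\tfrac\tau NH_bS\big)\Big)^N.$$

We claim that, for any $\tau,\eta>0$, there are $b_0$ and $N$ independent of $n$ with

$$[Q-e^{-\tau S}]_w\le\eta\qquad\text{for }w\in\{2,q^*\}.\tag{B.6}$$

Put $H=\sum_{b<b_0}H_b$. Then

$$[(I-H)S^{1/2}]_2^2\le n^{-1}\,\mathbb E\operatorname{tr}((I-H)S)=\sum_{b\ge b_0}c_b.$$

All higher norms of $(I-H)S^{1/2}$ are bounded, by (B.3). Interpolation and Hölder's inequality give $[(I-H)S]_w\to0$ as $b_0\to\infty$, for every $w\ge2$ and uniformly in $n$. Comparing power series, with (B.3) as majorant, gives $[e^{-\tau HS}-e^{-\tau S}]_w\to0$ uniformly in $n$.

Now fix $b_0$ and expand $Q$ in powers of $-\tau$. For $j\ge1$, the $j$-th coefficient has norm at most $b_0^j[S]_{wj}^j/j!$. Its terms that use $j$ different rounds sum to $\binom NjN^{-j}(HS)^j$. The remaining terms have total scalar weight $O_{j,b_0}(1/N)$. Dominated convergence gives $[Q-e^{-\tau HS}]_w\to0$ as $N\to\infty$, uniformly in $n$. This proves (B.6).

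**Putting everything together.** By (B.2),

$$[T_2T_1K^{1/2}]_2\le\sqrt{1+\varepsilon}\,[\Lambda Q]_2+C\bar M^{-1/q}[\Lambda Q]_{q^*}.$$

By (B.5) and (B.6), $[\Lambda Q]_{q^*}\le(C+C'\eta)\rho_*^s$. Also

$$[\Lambda Q]_2\le[\Lambda\Pi]_2+[\Lambda e^{-\tau S/2}]_{q^*}\,[e^{-\tau S/2}(I-\Pi)]_q+C'\eta\rho_*^s.$$

Here $\|\Lambda\Pi\|_2^2$ is the Bayes loss for $K^\circ$, which is at most $(1+\varepsilon)\mathcal R^*$ by (B.1). Choose $\bar M$ large, then $\tau$ large using (B.4) and (B.5), then $\eta$ small. We obtain

$$\sqrt{\mathcal R}\le(1+\varepsilon)\sqrt{\mathcal R^*}+\varepsilon\rho_*^\nu\le(1+C\varepsilon)\sqrt{\mathcal R^*},$$

where the last step uses (A.3). The depth is $mJ+Nb_0=mJ+O_\varepsilon(1)$. Every layer has the form $I-w\widehat G_t$ with $w/(nZ_t)=O_\varepsilon(1)$, which is the stated weight bound. Rescaling $\varepsilon$ and taking $\nu'$ close enough to $\nu$ finishes the proof. ∎

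## C Theorem 2: A lower bound for all query and key matrices.

Put $\beta_\ell=\|W_\ell\|$ and $M_\ell=\max\{1,n(1+\beta_\ell)^{-p/2}\}$. Sort these numbers as $M_{(1)}\le\dots\le M_{(L)}$, and set $M_{(0)}=1$ and $M_{(L+1)}=n$. Let $\Xi=e^{C_1(L+\log\log n)}$ for a large constant $C_1$.

**Proposition 3.** *If $0\le j\le L$ and $M_{(j+1)}\ge\Xi M_{(j)}$, then*

$$\mathcal R\ \ge\ \Xi^{-CL}\,\frac{(M_{(j+1)}/n)^\alpha}{M_{(1)}\cdots M_{(j)}}.\tag{C.1}$$

### C.1 Proof of Theorem 2 and Corollary 3

After enlarging $C$, (C.1) holds for every $j$. If the gap condition fails at $j=0$, use (A.3). If it fails at $j\ge1$, use the inequality for $j-1$ and lose a factor $\Xi^\alpha$.

Put $z_j=\log_nM_{(j)}$, and define $\eta$ by $\Xi^{CL}\mathcal R=n^{-\alpha(1-\eta)}$. Then (C.1) reads

$$z_{j+1}\le\eta+\alpha^{-1}(z_1+\dots+z_j),\qquad 0\le j\le L.\tag{C.2}$$

Since $1/\theta=1+1/\alpha$, induction gives $z_{j+1}\le\eta\theta^{-j}$. As $z_{L+1}=1$, we get $\eta\ge\theta^L$. This is Theorem 2.

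*Part (a).* If $\mathcal R\lesssim n^{-\alpha}$ and $L\le\log n$, Theorem 2 gives $\theta^L\log n\lesssim L(L+\log\log n)$. Hence

$$L\log(1/\theta)\ge\log\log n-2\log\log\log n-O(1).$$

Theorem 1 gives the upper bound, with $m=1$ when $\nu<2$.

*Part (b).* Combine Theorem 2 with Proposition 1, letting $\nu'\downarrow\nu$. For $\nu=2$, apply Proposition 1 with smoothness increasing to $2$. For the scales, the deficits $\Delta_j=\eta\theta^{1-j}-z_j$ are non-negative, and (C.2) gives $\Delta_{L+1}\ge\alpha^{-1}\sum_{j\le L}\Delta_j$. If $\eta=\theta^L+o(1)$, then $\Delta_{L+1}=o(1)$. So $z_j=\theta^{L+1-j}+o(1)$ for all $j$, as claimed.

*Part (c).* If $z_1=\dots=z_L$, the cases $j=0$ and $j=L$ of (C.2) give $1\le\eta(1+L/\alpha)$. Finally, $1+L/\alpha<\theta^{-L}$ for $L\ge2$. ∎

### C.2 Proof of Proposition 3

Call the $j$ layers with smallest $M_\ell$ *fine*, and the others *coarse*. We show that the coarse layers form a low-rank correction, while the fine layers leave an error of higher rank.

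**Truncation.** Put $\kappa=\log^4n$ and $N=n/M_{(j+1)}$. Let $\bar W_\ell=W_\ell/\beta_\ell$, or $0$ if $W_\ell=0$. We modify each function $\exp(u^\top W_\ell x-\beta_\ell)$ by at most $e^{-\kappa}$.

- For a fine layer, set it to zero when $|u-\bar W_\ell x|>\varrho_\ell:=2\sqrt{\kappa/(1+\beta_\ell)}$. This is allowed because $u^\top W_\ell x-\beta_\ell\le-\beta_\ell|u-\bar W_\ell x|^2/2$. Nothing is removed when $\beta_\ell\le1$.
- For a coarse layer, use that $e^{\beta(t-1)}$ is within $e^{-\kappa}$ on $[-1,1]$ of a polynomial of degree $O(\sqrt{\kappa(\beta+\kappa)})$ (Sachdeva and Vishnoi, 2014). Since $(1+\beta_\ell)^{p/2}\le N$, the modified update takes values in a space of polynomials of dimension $O(\kappa^pN)$.

Let $\widetilde T$ be the modified network. By admissibility and $L\le\log n$, we have $(T-\widetilde T)f(x)=\sum_iw_if(x_i)$ with $\sum_i|w_i|\le e^{O(\log^3n)-\kappa}$. The right side of (C.1) is at least $e^{-O(\log^2n)}$. It therefore suffices to bound the loss $\widetilde{\mathcal R}$ of $\widetilde T$.

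Let $T_F$ be $\widetilde T$ with its coarse layers deleted. By telescoping, $\widetilde T-T_F$ has rank at most $r:=CL\kappa^pN$.

**Chains.** Expanding the product writes $T_Fg(z)$ as $g(z)$ plus a sum over *chains*. A chain consists of fine layers $\ell_1>\dots>\ell_t$ and indices $i_1,\dots,i_t$, possibly repeated. Its term is a multiple of $g(x_{i_t})$ and involves no other covariates than $x_{i_1},\dots,x_{i_t}$. With $x_{i_0}=z$, the term vanishes unless

$$|x_{i_h}-\bar W_{\ell_h}x_{i_{h-1}}|\le\varrho_{\ell_h}\qquad(1\le h\le t).\tag{C.3}$$

**Test functions.** Let $N'=\lceil C_218^Lr\rceil$ and $\delta=c(N')^{-1/p}$. Choose $z_1,\dots,z_{N'}$ so that the points $\pm z_a$ are $4\delta$-separated, and apply an independent uniform rotation. Let $b_a$ be even $\delta$-bumps supported within $\delta$ of $\pm z_a$, with $b_a(z_a)=1$. Each $z_a$ has law $\mu$, so (A.5) gives

$$\widetilde{\mathcal R}\gtrsim\frac{\delta^{2\nu}}{N'}\;\mathbb E\sum_{a,a'}\big(\widetilde Tb_{a'}(z_a)\big)^2.\tag{C.4}$$

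For large $C_1$, the gap condition gives $L\varrho_\ell\le\delta$ for all fine layers. The $\bar W_\ell$ are linear contractions. So a chain from $z_a$ satisfying (C.3) ends within $\delta$ of one of at most $2^L$ points, and these points do not depend on the context.

Condition on the rotation. In each row of the matrix $\mathbf G=(T_Fb_{a'}(z_a))_{a,a'}$, only $O(2^L)$ predetermined entries can be non-zero. The graph of these positions has average degree $O(2^L)$, so it has an independent set $\mathcal I$ of size at least $c2^{-L}N'$. The principal submatrix of $\mathbf G$ on $\mathcal I$ is diagonal for every context.

**Many diagonal entries are large.** Put $P=\Xi^LM_{(1)}\cdots M_{(j)}$. Let $Y$ count the $a\in\mathcal I$ with $\mathbf G_{aa}^2\ge1/(4P)$. By Lemma 2 below, $\mathbb EY\ge c18^{-L}N'$, which is at least $2r$ for large $C_2$.

By the Eckart–Young theorem, any perturbation of this diagonal submatrix of rank at most $r$ has squared Frobenius norm at least $(Y-r)/(4P)$. Thus (C.4) gives $\widetilde{\mathcal R}\gtrsim18^{-L}\delta^{2\nu}/P$. Since $\delta^{2\nu}\gtrsim(\Xi N)^{-\alpha}$, this proves (C.1). ∎

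### C.3 Key Lemma

**Lemma 2.** *In the setting above, fix $z$ and $g$ with $g(z)=1$. Then*

$$\mathbb P\Big(|T_Fg(z)|^2\ge\frac1{4P}\Big)\ge\frac{9^{-L}}8.$$

*Proof.* The possible first steps in (C.3) cover measure $O(\delta^p)\le1/2$. Choose a set $\mathcal A$ of measure $1/2$ containing them. Draw $u_i$ uniformly from $\mathcal A$, $v_i$ uniformly from its complement, and fair signs $\epsilon_i$, all independently. Let $x_i=u_i$ if $\epsilon_i=1$, and $x_i=v_i$ otherwise. The context then has the correct law.

Given $(u,v)$, write $T_Fg(z)=\Phi(\epsilon)$. This is a polynomial of degree at most $L$ on the Boolean cube. Moreover $\Phi(-1,\dots,-1)=1$, because no chain can then take its first step. Let $\mathcal D$ be the Fourier support of $\Phi$. By Cauchy–Schwarz,

$$1\le|\mathcal D|\;\mathbb E_\epsilon\Phi^2.\tag{C.5}$$

We next bound $\mathbb E|\mathcal D|$. Every non-empty $\mathcal S\in\mathcal D$ is contained in the index set of a chain that satisfies (C.3) for some choice of signs. Order the elements of $\mathcal S$ by their first visits, and cut the chain at these visits. This produces $|\mathcal S|$ disjoint blocks of fine layers. There are at most $3^L$ such block systems, since each layer is unused, ends a block, or is used without ending one.

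Fix a block system. Each listed point lies within $L\varrho_\ell$ of a prescribed linear image of the previous one (of $z$, for the first), where $\ell$ has the largest radius in its block. For given distinct indices and signs, the listed points are independent with densities at most $2$. Summing over indices and signs, each block contributes a factor of at most

$$Cn(L\varrho_\ell)^p\le C L^p\kappa^{p/2}M_\ell.$$

Different blocks contribute different layers $\ell$, and every $M_\ell\ge1$. Therefore

$$\mathbb E|\mathcal D|\le1+(CL^p\kappa^{p/2})^LM_{(1)}\cdots M_{(j)}\le P.$$

By Markov's inequality and (C.5), $\mathbb E_\epsilon\Phi^2\ge1/(2P)$ with probability at least $1/2$. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\mathbb E_\epsilon\Phi^4\le9^L(\mathbb E_\epsilon\Phi^2)^2$. By the Paley–Zygmund inequality, $\Phi^2\ge\frac12\mathbb E_\epsilon\Phi^2$ with conditional probability at least $9^{-L}/4$. ∎

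## D Theorem 4: Softmax against entrywise attention.

### D.1 Proof of part (a)

Fix $\sigma\in(1,\nu)$. The part $f_j$ of $f$ with degrees in $[2^j,2^{j+1})$ has pointwise variance $O(2^{-2j\nu})$. The Gaussian maximal inequality on a net gives $\mathbb E\|f_j\|_\infty^2\lesssim(1+j)2^{-2j\nu}$. Bernstein's inequality for spherical polynomials then gives $\mathbb E\|f\|_{C^\sigma}^2<\infty$.

**One layer.** Layer $\ell$ has bandwidth $\rho=\rho_\ell$, where $n\rho_\ell^p=n^{\vartheta^\ell}$. It maps $g$ to $g-\mathsf Pg$, where $\mathsf Pg(x)=\langle g(x_i)\rangle$ and $\langle\cdot\rangle$ is the softmax average at $x$. Put

$$\zeta=(n\rho^p)^{-1/2}\log n,\qquad \xi_i=\big(x_i-(x_i^\top x)x\big)/\rho.$$

With probability $1-n^{-\omega(1)}$, uniformly in $x$,

$$\langle\xi\rangle=O(\zeta),\quad \langle\xi\xi^\top\rangle=I-xx^\top+O(\zeta+\rho^2),\quad \langle\xi^{\otimes3}\rangle=O(\zeta),\quad \langle|x_i-x|^4\rangle=O(\rho^4).$$

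Indeed, with weights $G_\rho(x_i,x)$, each numerator and the denominator is an average of independent terms of size and variance $O(\rho^{-p})$. Apply Bernstein's concentration inequality on a net of polynomial size. The odd moments have mean zero by symmetry.

Suppose $\|g\|_{C^\sigma}\le1$. Then $g(x_i)=g(x)+\rho\nabla g(x)^\top\xi_i+O(|x_i-x|^\sigma)$. Along a geodesic with unit tangent $v$, differentiating the softmax gives

$$(\mathsf Pg)'=\rho^{-1}\operatorname{Cov}(g,\xi^\top v),$$

$$(\mathsf Pg)''=\rho^{-2}\operatorname{Cum}(g,\xi^\top v,\xi^\top v)+\operatorname{Cov}\Big(g,\frac{|x_i-x|^2}{2\rho^2}\Big),$$

where the covariance and third cumulant are taken under $\langle\cdot\rangle$. Put $\Delta=\zeta\|\nabla g\|_\infty+\rho^{\sigma-1}$. Substituting the Taylor expansion yields

$$\|g-\mathsf Pg\|_\infty\lesssim\rho\Delta,\qquad \|\nabla(g-\mathsf Pg)\|_\infty\lesssim\Delta,\qquad \|\nabla^2\mathsf Pg\|_\infty\lesssim\Delta/\rho.\tag{D.1}$$

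If $\Delta\lesssim\rho^{\sigma-1}$, these imply $\|g-\mathsf Pg\|_{C^\sigma}\lesssim1$. Use the gradient bound at distances above $\rho$, and the Hessian bound below $\rho$.

**Induction.** Put $\rho_0=1$. The schedule satisfies $(\rho_{\ell-1}/\rho_\ell)^{\nu-1}=(n\rho_\ell^p)^{1/2}$. Since $\sigma<\nu$, we have $\zeta\rho_{\ell-1}^{\sigma-1}\le\rho_\ell^{\sigma-1}$ for large $n$. So (D.1) gives, inductively,

$$\|e_\ell\|_{C^\sigma}+\rho_\ell^{1-\sigma}\|\nabla e_\ell\|_\infty+\rho_\ell^{-\sigma}\|e_\ell\|_\infty\lesssim\|f\|_{C^\sigma}.$$

The exceptional event is independent of $f$, and on it $\|e_L\|_\infty\le2^L\|f\|_\infty$. Hence $\mathcal R\lesssim\rho_L^{2\sigma}$. Let $\sigma\uparrow\nu$. ∎

### D.2 Proof of part (b)

Fix the query $x$. Expanding (2.1), the prediction is $\sum_iw_if(x_i)$. Each $w_i$ is a finite sum of bounded functions of $x_{\mathcal T}=(x_k)_{k\in\mathcal T}$, over sets $\mathcal T\ni i$ with $|\mathcal T|\le L$. We construct a context-dependent function $\Psi\in\mathcal H$ with

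$$\mathbb E\Psi(x)=1,\qquad \mathbb E[\Psi(x_i)\mid x_{\mathcal T}]=0\quad(i\in\mathcal T,\ |\mathcal T|\le L).\tag{D.2}$$

Then $1=\mathbb E[\Psi(x)-\sum_iw_i\Psi(x_i)]$. By Cauchy–Schwarz, the loss at $x$ is at least $1/\mathbb E\|\Psi\|_{\mathcal H}^2$.

**Interpolation.** Let $\eta_0=\theta\vartheta^{L-1}$, and $\eta_j=\vartheta^{L-j}$ for $1\le j\le L$. Put $\rho_j=c\,n^{(\eta_j-1)/p}$ for a small constant $c$. Let $b_{\rho,z}(w)=\chi((1-(w^\top z)^2)/\rho^2)$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi$ vanishes on $[1,\infty)$. This is an even $\rho$-bump at $z$.

Set $\psi_\varnothing=b_{\rho_0,x}$. For a set $\mathcal S$ of $j\le L$ indices, define

$$\psi_{\mathcal S}(w)=-\sum_{i\in\mathcal S}\psi_{\mathcal S\setminus i}(x_i)\;b_{\rho_j,x_i}(w)\,\frac{(w^\top x_i)(w^\top u_i)}{|u_i|^2},$$

where $u_i$ is the component of $x_i$ orthogonal to the other points of $\mathcal S$. The final fraction equals $1$ at $x_i$ and $0$ at those other points. Therefore

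$$\psi_{\mathcal S}(x_i)=-\psi_{\mathcal S\setminus i}(x_i)\qquad(i\in\mathcal S).\tag{D.3}$$

**Norms.** The function $\psi_{\mathcal S}$ is a combination of $j$ even $\rho_j$-bumps with total amplitude

$$a_{\mathcal S}=\sum_{i\in\mathcal S}|\psi_{\mathcal S\setminus i}(x_i)|\,(1+\rho_j/|u_i|).$$

Put $A_j=\mathbb Ea_{\mathcal S}^2$ and $A_0=1$. By (A.5), $\mathbb E\|\psi_{\mathcal S}\|_{\mathcal H}^2\lesssim A_j\rho_j^{-2\nu}$. Clearly $A_1\lesssim\rho_0^p$.

For $j\ge2$, condition on $x_{\mathcal S\setminus i}$. The function $\psi_{\mathcal S\setminus i}$ is $O(a_{\mathcal S\setminus i})$, and is supported on boundedly many caps of radius $O(\rho_{j-1})$ centered in the span of these points. That span has codimension $d-j+1\ge3$. So the integral of $|u_i|^{-2}$ over each cap is $O(\rho_{j-1}^{p-2})$, and

$$A_j\lesssim A_{j-1}\,\rho_{j-1}^p\,(\rho_j/\rho_{j-1})^2.$$

Our choice of scales gives $n\rho_0^p(\rho_0/\rho_1)^{2\nu}\asymp1$, and $n\rho_{j-1}^p(\rho_{j-1}/\rho_j)^{2\nu-2}\asymp1$ for $j\ge2$. Consequently

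$$n^jA_j\rho_j^{-2\nu}\lesssim\rho_0^{-2\nu}\qquad(0\le j\le L).\tag{D.4}$$

**Centering.** By induction, every $\psi_{\mathcal S}$ is supported within $O(Lc)$ of $\pm x$. For small $c$, they all vanish on a fixed set $\mathcal O$ of measure $1/2$. View $\psi_{\mathcal S}$ as an $\mathcal H$-valued function of $x_{\mathcal S}$. In each variable $x_i$, $i\in\mathcal S$, apply the operator

$$\varphi\longmapsto\varphi-2\,\mathbf 1_{\mathcal O}(x_i)\int\varphi\,d\mu(x_i).$$

The result $\widetilde\psi_{\mathcal S}$ has mean zero in each of its variables, and its second moment grows by at most a constant factor.

It also still satisfies (D.3). If $x_i\in\mathcal O$, both sides vanish. Otherwise the operator in $x_i$ acts as the identity, and the other operators act identically on both sides.

**Putting everything together.** Let $\Psi=\sum_{|\mathcal S|\le L}\widetilde\psi_{\mathcal S}$, so that $\mathbb E\Psi=\psi_\varnothing$. Conditioning on $x_{\mathcal T}$ leaves only the terms with $\mathcal S\subseteq\mathcal T$. At $x_i$ these cancel in pairs by (D.3), which proves (D.2). The terms of $\Psi$ are orthogonal, so (D.4) gives $\mathbb E\|\Psi\|_{\mathcal H}^2\lesssim\rho_0^{-2\nu}$, uniformly in $x$. Hence

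$$\mathcal R\gtrsim\rho_0^{2\nu}\asymp n^{-\alpha(1-\theta\vartheta^{L-1})}.\qquad∎$$
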